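# Adaptive Discovery of Sparse Signals: Oracle Inequalities and Exact Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Summary.** A high-throughput study should end with a list of leads that is non-empty and almost free of false positives. Cai and Sun (2017) determined, to first order, when such a list exists in a two-point normal mixture, and attained this discovery boundary using the true local false discovery rate. We give a ranking that uses only the data and the null distribution. For every sample size and list size, its expected number of false positives is within a constant factor of the oracle's over large nonparametric classes. For normal location-scale mixtures with scales at least $\sigma\ge1/n$, the best possible factor is of order $1+1/(\sigma\sqrt{\log n})$, and the ranking attains it for all such $\sigma$ at once. We also give a necessary and sufficient condition for discovery under arbitrary alternatives. In the two-point model we find the critical window and the limiting error inside it, and attain that limit without knowing any parameter.

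*Keywords:* adaptation, discovery boundary, false discovery rate, oracle inequality, phase transition, sparse mixture

## 1. Introduction

In a high-throughput screen, a very large number of compounds are measured and only a handful can be followed up. Active compounds are rare and each false lead is expensive. Recovering all of them is often out of reach, so the practical question is whether any can be identified with confidence.

Cai and Sun (2017) studied this question for $n$ observations with $N(0,1)$ noise, of which a fraction $n^{-\beta}$ are signals with distribution $N(\sqrt{2r\log n},\sigma^2)$. Their Theorem 6 states that a non-empty list with vanishing false positive rate exists when $r>\rho_{\rm dis}(\beta)$ and does not exist when $r<\rho_{\rm dis}(\beta)$, where

$$
\rho_{\rm dis}(\beta)=\begin{cases}(1-\sigma^2)\beta,&\beta\le1-\sigma^2,\\ (1-\sigma\sqrt{1-\beta})_+^2,&\beta>1-\sigma^2.\end{cases}\tag{1.1}
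$$

Their Theorem 7 attains this boundary by thresholding the true local false discovery rate (Lfdr). Their plug-in result covers error control at a non-vanishing signal proportion. This gap matters because, as they show, ranking by $p$-values can miss the boundary when $\sigma<1$. Three questions remain:

(i) Can the oracle be matched when the sparsity and the alternative distribution are unknown?

(ii) What replaces (1.1) outside the two-point model?

(iii) What happens on and near the boundary?

Question (ii) is among the open problems that they list.

For *detecting* the presence of signals (Donoho and Jin, 2004), general boundaries were obtained by Cai and Wu (2014) and Kotekal (2021), and behavior on the boundary by Ditzhaus and Janssen (2018). Detection does not identify any signal. For classification and recovery of *most* signals, Neuvial and Roquain (2012), Arias-Castro and Chen (2017) and Abraham et al. (2024) give sharp adaptive results. In their models the likelihood ratio is monotone, so the ranking is essentially known and the threshold is what must be learned. Soloff et al. (2024) control the Lfdr in finite samples, also under monotonicity.

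Non-monotone rejection regions are learned by Chi (2007), Sun and Cai (2007), Chen et al. (2018), Zhao (2019) and Nie and Wu (2023). Coey and Hung (2022) bound the regret of selecting a fixed fraction of the units. The oracle comparisons in this line of work concern proportions of the $n$ cases, and do not resolve lists of bounded size.

This article answers the three questions. The main result is a multiplicative oracle inequality with no remainder term, valid for every list size (Theorem 1). It has a companion with finite-sample false discovery rate control (Theorem 2). We then derive a discovery criterion for arbitrary alternatives (Theorem 3) and the exact critical window around (1.1) (Theorem 4). Finally, a matching lower bound determines the price of adaptation in normal mixtures (Theorem 5).

Section 2 presents the procedures. Section 3 treats phase transitions and sample size, and Section 4 the limits of adaptation. Section 5 is a short discussion. The theorems are proved in Section 6 and three lemmas in Section 7.

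## 2. Adaptive Discovery: Framework and Data-driven Procedures

Let $(\theta_i,X_i)$, $i=1,\dots,n$, be independent, with

$$
\theta_i\sim\text{Bernoulli}(\epsilon),\qquad X_i\mid\theta_i\sim(1-\theta_i)F_0+\theta_iF_1.\tag{2.1}
$$

Throughout, $n\ge2$ and $0<\epsilon\le1/2$. The distributions have densities $f_0,f_1$ on an open interval where $f_0>0$. The null $F_0$ is known, while $\epsilon$ and $F_1$ are unknown and may vary with $n$. Write $F=(1-\epsilon)F_0+\epsilon F_1$, with density $f$.

### 2.1. Problem formulation

A procedure selects a set $\mathcal S\subset\{1,\dots,n\}$, possibly using independent randomization. Let EFP and ETP be its expected numbers of false and true positives. Its false positive rate is $\mathrm{FPR}=\mathrm{EFP}/E|\mathcal S|$. Its false discovery rate (FDR; Benjamini and Hochberg, 1995) is the expected fraction of nulls in $\mathcal S$. In both, $0/0=0$. A sequence of procedures *achieves discovery* if

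$$
\mathrm{FPR}\to0\quad\text{and}\quad P(|\mathcal S|\ge1)\to1 .
$$

These are conditions (D1) and (D3) of Cai and Sun (2017).

The Lfdr (Efron et al., 2001) is $T(x)=(1-\epsilon)f_0(x)/f(x)$. Since $\mathrm{EFP}(\mathcal S)=E\sum_{i\in\mathcal S}T(X_i)$, the smallest EFP of any list of size $k$ is

$$
O_k=E\{T_{(1)}+\dots+T_{(k)}\},
$$

where $T_{(1)}\le\dots\le T_{(n)}$ are the ordered $T(X_i)$. In particular, $O_1$ is the probability that the oracle's best candidate is a null.

### 2.2. Oracle inequality and adaptive procedures

For an interval $I$, let $a_I=nF_0(I)$ be its *null mass*, and let $N_I$ be the number of observations in it. Define

$$
t_0=n/2,\qquad t_j=t_{j-1}-\tfrac12\log(1+t_{j-1}),\quad j\ge1 .
$$

Then $t_j\ge t_{j-1}/2$ and $t_j\downarrow0$. Cut the sample space at the points where $nF_0(x)$ or $n\{1-F_0(x)\}$ equals some $t_j$, and call the resulting intervals *cells*.

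By concavity of the logarithm, adjacent cells have null masses within a factor 2. The $j$th cell on either side has null mass at most $x$ exactly when $t_{j-1}\le e^{2x}-1$. Hence

$$
A(x):=\sum_{\text{cells }I:\ a_I\le x}a_I\le2(e^{2x}-1)\le4xe^{2x}.\tag{2.2}
$$

**PROCEDURE 1.** *Give case $i$ the score $W_i=a_I/N_I$, where $I$ is the cell containing $X_i$. Let $\hat{\mathcal S}_k$ consist of the $k$ cases with the smallest scores, with ties broken by index.*

Estimating the Lfdr by a ratio of expected to observed bin counts is classical (Efron, 2010). The contribution here is the choice of cells and the guarantee that follows.

Let $\bar O_k$ be the smallest EFP of a list of size $k$ for an oracle that knows the model but sees only the cell of each observation. The following condition relates it to $O_k$.

**DEFINITION 1.** Split every cell into $\nu$ intervals of equal null mass, called *pieces*. The model is *$(\nu,K)$-regular* if each piece $J$ satisfies at least one of:

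(a) $\sup_JT\le K\inf_JT$;

(b) $T<\inf_JT$ throughout the interior of one of the two adjacent pieces.

**THEOREM 1.** *Consider model (2.1) and let $1\le k\le n$.*

*(i) For every $\epsilon$ and $F_1$, $\ \mathrm{EFP}(\hat{\mathcal S}_k)\le95\,\bar O_k$.*

*(ii) If the model is $(\nu,K)$-regular, then $\bar O_k\le\nu(K+4)O_k$. Consequently*

$$
\mathrm{EFP}(\hat{\mathcal S}_k)\le95\,\nu(K+4)\,O_k .
$$

**REMARK 1.** If $f_1/f_0$ is strictly monotone or strictly convex, then (b) always holds and the model is $(1,1)$-regular. This covers arbitrary mixtures over a natural exponential family containing $F_0$. Lemma 3 shows that normal location-scale mixtures, whose likelihood ratios can have many modes, are regular as well. Since the inequality has no additive term, Procedure 1 inherits the oracle's rate of convergence however sparse the signals are.

The list size can also be chosen from the data.

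**PROCEDURE 2.** *For $0<\alpha\le1$, select $\hat{\mathcal S}^\alpha=\{i:W_i\le\alpha/16\}$.*

**THEOREM 2.** *In model (2.1), for every $\epsilon$, $F_1$ and $1\le k\le n$,*

$$
\mathrm{FDR}(\hat{\mathcal S}^\alpha)\le\alpha,\qquad
\mathrm{EFP}(\hat{\mathcal S}^\alpha)\le\alpha(E|\hat{\mathcal S}^\alpha|+1),\qquad
E(k-|\hat{\mathcal S}^\alpha|)_+\le64\,\bar O_k/\alpha .
$$

**REMARK 2.** Suppose the models are regular with bounded $\nu$ and $K$, and the oracle can list $k_n$ cases with vanishing FPR. If $\alpha_n\to0$ slowly enough, then Procedure 2 lists at least $\{1-o_P(1)\}k_n$ cases, also with vanishing FPR.

## 3. Phase Transition in Signal Discovery and Sample Size Calculation

### 3.1. Phase transition in a general mixture

Let $B(a)$ be the power of the most powerful level-$a$ test of $F_0$ against $F_1$. Define

$$
\Gamma_n=n\epsilon\,B(1/n),
$$

the expected number of signals caught by the best test of level $1/n$.

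**THEOREM 3.** *For any sequence of models (2.1), the following are equivalent:*

*(a) some sequence of procedures, which may depend on the model, achieves discovery;*

*(b) $O_1\to0$;*

*(c) $\Gamma_n\to\infty$.*

*If the models are $(\nu,K)$-regular with bounded $\nu$ and $K$, these conditions hold if and only if $\hat{\mathcal S}_1$ achieves discovery.*

Thus, whether or not the noise is Gaussian, designing a study for discovery reduces to a single power calculation at level $1/n$.

### 3.2. The critical window in a two-point model

Fix $0<\beta<1$ and $\sigma>0$. Let $F_0=N(0,1)$, $F_1=N(\mu_n,\sigma^2)$ with $\mu_n\ge0$, and $\epsilon=n^{-\beta}$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Put $\ell=\sqrt{2\log n}$, and define $z(N)$ by $N\bar\Phi\{z(N)\}=1$.

- *Case I: $\beta>1-\sigma^2$.* Set $\kappa=\sqrt{1-\beta}/\sigma<1$ and
$$
\mu_n^*=z(n)-\sigma z(n^{1-\beta}),\qquad\Psi(w)=\int_0^\infty\exp\{-t-(e^wt)^\kappa\}\,dt .
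$$
- *Case II: $\beta\le1-\sigma^2$.* Set $\kappa=\sqrt{\beta/(1-\sigma^2)}\le1$ and
$$
\mu_n^*=\sqrt{2(1-\sigma^2)\log(\sigma n^\beta)},\qquad\Psi(w)=\frac1{1+e^{\kappa w}} .
$$

In both cases $\Psi$ decreases from $\Psi(-\infty)=1$ to $\Psi(\infty)=0$.

A constant-factor guarantee is too coarse inside the window, so we add two fallback steps to Procedure 2. Let $\eta=1/\log\log n$, with $n\ge16$. For each $j\ge0$ with $2^{j+1}\log n\le n/2$, call $\{x:2^j\log n<n\bar\Phi(x)\le2^{j+1}\log n\}$ a *block*.

**PROCEDURE 3.** *Select one case as follows.*

*(a) If $\hat{\mathcal S}^\eta$ is non-empty, choose one of its members uniformly.*

*(b) Otherwise, if $\max_DN_D/a_D>1+\eta$ over blocks $D$, choose a case uniformly from a maximizing block.*

*(c) Otherwise, choose the largest observation.*

**THEOREM 4.** *Let $w_n=\ell(\mu_n-\mu_n^*)$. If $w_n\to w\in[-\infty,\infty]$, then both $O_1$ and the FPR of Procedure 3 converge to $\Psi(w)$. In particular, discovery is possible if and only if $w_n\to\infty$.*

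The standard expansion $z(N)=\sqrt{2\log N}-\{\log\log N+O(1)\}/(2\sqrt{2\log N})$ gives, in Case I,

$$
\mu_n^*=(1-\sigma\sqrt{1-\beta})\,\ell+\frac{(\kappa^{-1}-1)\log\log n+O(1)}{2\ell}.\tag{3.1}
$$

In Case II, $\mu_n^*=\sqrt{(1-\sigma^2)\beta}\,\ell+\{\log\sigma+o(1)\}/(\kappa\ell)$.

The leading terms recover (1.1). The next terms settle the case $r=\rho_{\rm dis}(\beta)$. The optimal error tends to $\sigma/(1+\sigma)$ on the linear part of the boundary and to 1 on the curved part, including the endpoint $\beta=1-\sigma^{-2}$. It tends to 0 on the flat part $\beta<1-\sigma^{-2}$.

With $N$ replicates and effect size $\Delta\mu$, take $\mu_n=\sqrt N\Delta\mu$. The limiting error of the selected lead is then at most $\alpha$ when

$$
N\ge\{\mu_n^*+\Psi^{-1}(\alpha)/\ell\}_+^2\big/\Delta\mu^2 .
$$

## 4. Heteroscedasticity and the Limits of Adaptation

Let $\mathcal G(\sigma)$ be the class of models (2.1) with $F_0=N(0,1)$ and

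$$
F_1=\int N(\mu,s^2)\,dG(\mu,s),
$$

where $G$ is any distribution on $\mathbb R\times[\sigma,\infty)$. The means and the number of components are unrestricted.

**THEOREM 5.** *Let $M=1/(\sigma\sqrt{\log n})$. There is an absolute constant $C$ such that the following hold.*

*(i) For every $\sigma>0$, every model in $\mathcal G(\sigma)$ and every $k$,*

$$
\mathrm{EFP}(\hat{\mathcal S}_k)\le C(1+M)\,O_k .
$$

*(ii) Let $\sigma\ge1/n$. For every procedure $\mathcal S$, which may depend on $n$ and $\sigma$, some model in $\mathcal G(\sigma)$ has*

$$
O_1\le C/M\qquad\text{and}\qquad E|\mathcal S|\le9\,\mathrm{EFP}(\mathcal S)+1/4 .
$$

In (ii), a procedure that selects one case errs with probability at least $1/12$. Any procedure with $P(|\mathcal S|\ge1)\ge1/2$ has $\mathrm{FPR}\ge1/18$.

**COROLLARY 1.** *(i) For $\sigma\ge1/n$, the smallest worst-case ratio $\mathrm{EFP}/O_k$ that a ranking can guarantee over $\mathcal G(\sigma)$ and all $k$ is of exact order $1+M$.*

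*(ii) One sequence of procedures can achieve discovery along every sequence of models in $\mathcal G(\sigma_n)$ for which discovery is possible if and only if*

$$
\liminf_{n\to\infty}\sigma_n\sqrt{\log n}>0 .
$$

*In that case $\hat{\mathcal S}_1$ does so.*

Part (i) and the sufficiency in (ii) follow directly from Theorems 3 and 5. For necessity, take a subsequence on which $\sigma_n\sqrt{\log n}\to0$ and apply Theorem 5(ii) with $\sigma=\max(\sigma_n,1/n)$. Off that subsequence use any models with $\Gamma_n\to\infty$.

## 5. Discussion

The oracle can be matched without estimating the Lfdr consistently. It is enough that misleadingly small scores contribute no more false positives, up to a constant, than the oracle already incurs. Bound (2.2) ensures this, because cells that a few chance observations can make attractive have little total null mass. Adaptation fails when the alternative has many narrow components that each produce at most one observation, since the data then cannot reveal where they lie.

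The constants 95 and 16 are not optimized, and Procedure 2 is conservative. Theorem 4 is asymptotic, and convergence may be slow. All results assume independence and a known null. The allocation of a budget over several stages is not addressed.

## 6. Proofs of Main Theorems

For an interval $I$, put $m_I=nF(I)\ge a_I/2$ and $\lambda_I=a_I/m_I$. Let $L_i=\lambda_I$ for the cell $I$ containing $X_i$. Given all the cell labels, case $i$ is null with probability $(1-\epsilon)L_i$. Therefore

$$
Q:=\bar O_k/(1-\epsilon)=E\{L_{(1)}+\dots+L_{(k)}\}.
$$

For an integer $s\ge1$ we have $s^{s-1}/(s-1)!=\prod_{i<s}(1+1/i)^i\le e^{s-1}$. Hence, for $c>0$,

$$
s\lambda_I\frac{m_I^s}{s!}\le a_I(e/c)^{s-1}\qquad\text{whenever }cm_I<s.\tag{6.1}
$$

Write $P_d$ and $E_d$ for a sample of $d\le n$ observations from $F$. The cells and the numbers $a_I,m_I$ keep their values, the scores use the counts of the smaller sample, and $W_{(l)}=\infty$ for $l>d$. The lemmas of this section are proved in Section 7.

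**LEMMA 1.** *(i) $E_n\sum_{l\le k}W_{(l)}\le2Q$.*

*(ii) $E_{n-s}\min(W_{(k)},1/10)\le2(0.45)^{-s}Q$ for $0\le s\le n$.*

### 6.1. Proof of Theorem 1

**Proof of Part (i).** In a cell with $N_I\le20m_I$ we have $L_i\le20W_i$. By Lemma 1(i),

$$
\frac{\mathrm{EFP}(\hat{\mathcal S}_k)}{1-\epsilon}\le40Q+R,\qquad
R=\sum_{s=1}^n\ \sum_{I:\,20m_I<s}s\lambda_I\,P(N_I=s,\ \hat{\mathcal S}_k\text{ meets }I).
$$

On the event in this sum, fewer than $k$ observations outside $I$ have a score below $a_I/s$. Deleting the $s$ observations in $I$ leaves those scores unchanged. Summing over the choice of the deleted indices gives

$$
P(N_I=s,\ \hat{\mathcal S}_k\text{ meets }I)\le\frac{m_I^s}{s!}\,P_{n-s}(W_{(k)}\ge a_I/s).
$$

Every cell in the sum also has $a_I\le2m_I<s/10$. Applying (6.1), then (2.2) and Lemma 1(ii), we obtain

$$
\begin{aligned}
R&\le\sum_{s=1}^n(e/20)^{s-1}E_{n-s}\,A\{s\min(W_{(k)},1/10)\}\\
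&\le8Q\sum_{s\ge1}s\,(e/20)^{s-1}\big(e^{1/5}/0.45\big)^s .
\end{aligned}
$$

Since $e^{1/5}/0.45<e$, this is at most $8eQ/(1-e^2/20)^2\le55Q$. Part (i) follows.

**Proof of Part (ii).** If a piece $J$ lies in a cell $I$, then $\lambda_I\le a_I/m_J=\nu\lambda_J$. So $\bar O_k$ is at most $\nu$ times the optimal EFP based on piece labels. It suffices to find a list based on piece labels with EFP at most $(K+4)O_k$.

Let $v_J=\inf_JT$, and let $v_i$ be this value for the piece containing $X_i$. Let $\mathcal S$ consist of the $k$ cases with the smallest $v_i$, with ties broken by index. Since $v_i\le T(X_i)$, pieces of type (a) contribute at most

$$
K\,E\sum_{i\in\mathcal S}v_i\le KO_k .
$$

Now let $J$ be of type (b), with adjacent piece $J'$ as in Definition 1. Let $H$ be the probability that fewer than $k$ of $n-1$ observations have $T<v_J$.

Every observation with $T<v_J$ is ranked ahead of $J$ in forming $\mathcal S$. Thus $J$ contributes at most $(1-\epsilon)a_JH$ to $\mathrm{EFP}(\mathcal S)$.

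On the other hand, the Lfdr oracle selects an observation in the interior of $J'$ whenever fewer than $k$ others have $T<v_J$. Thus $J'$ contributes at least $(1-\epsilon)a_{J'}H$ to $O_k$.

We have $a_J\le2a_{J'}$, and each $J'$ is used by at most two pieces. Pieces of type (b) therefore contribute at most $4O_k$ in total. □

### 6.2. Proof of Theorem 2

Put $u=\alpha/16$ and $q=e^{9/8}/7<0.45$. A selected case in a cell with $N_I\le7m_I$ has $L_i\le7u$. Such cases contribute at most $7u$ to the FDR and at most $7uE|\hat{\mathcal S}^\alpha|$ to the EFP.

Consider next the selected cells with $N_I=s>7m_I$. They have $a_I\le su$, and $P(N_I=s)\le m_I^s/s!$. By (6.1) and (2.2), their contribution to the EFP is at most

$$
(e/7)^{s-1}A(su)\le4ue^{1/8}\,s\,q^{s-1}.
$$

Selecting such a cell forces $|\hat{\mathcal S}^\alpha|\ge s$, so their contribution to the FDR is at most $4ue^{1/8}q^{s-1}$. Summing over $s$ gives the first two claims, because $4e^{1/8}/(1-q)<9$ and $4e^{1/8}/(1-q)^2<16$.

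Finally, $u(k-|\hat{\mathcal S}^\alpha|)_+\le\sum_{l\le k}W_{(l)}$. The third claim follows from Lemma 1(i) and $Q\le2\bar O_k$. □

### 6.3. Proof of Theorem 3

**LEMMA 2.** *(i) In model (2.1),*

$$
O_1=n(1-\epsilon)\int_0^1\{1-(1-\epsilon)a-\epsilon B(a)\}^{n-1}\,da .
$$

*(ii) In the two-point normal model, $O_1$ is non-increasing in $\mu_n\ge0$.*

The function $B$ is concave and non-decreasing, with $B(0)=0$. Thus

$$
\Gamma_n\min(t,1)\le n\epsilon B(t/n)\le\Gamma_n\max(t,1),\qquad0\le t\le n.\tag{6.2}
$$

Substituting $a=t/n$ in Lemma 2(i) gives

$$
\frac12\Big(1-\frac{1+\Gamma_n}{n}\Big)_+^{n-1}\le O_1\le\int_0^\infty e^{-t/4-\Gamma_n\min(t,1)/2}\,dt\le\frac2{\Gamma_n}+4e^{-\Gamma_n/2}.\tag{6.3}
$$

So (b) and (c) are equivalent. The oracle's list of size one shows that (b) implies (a).

Suppose that $\mathcal S$ achieves discovery while $\Gamma_n$ is bounded along a subsequence. Let $\delta(x)=n^{-1}\sum_iP(i\in\mathcal S\mid X_i=x)$. By independence,

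$$
\mathrm{EFP}=n(1-\epsilon)\int\delta\,dF_0,\qquad\mathrm{ETP}=n\epsilon\int\delta\,dF_1 .
$$

Regarding $\delta$ as a test and using (6.2), we get $\mathrm{ETP}\le\Gamma_n(1+2\,\mathrm{EFP})$. Along the subsequence, $\mathrm{FPR}\to0$ therefore forces $\mathrm{EFP}\to0$.

Choose any member of $\mathcal S$, or any case at all if $\mathcal S$ is empty. This shows that $O_1\le\mathrm{EFP}+P(\mathcal S=\emptyset)\to0$, contradicting (6.3). Hence (a) implies (c). The last assertion follows from Theorem 1. □

### 6.4. Proof of Theorem 4

**LEMMA 3.** *There is an absolute constant $C_0$ such that every model in $\mathcal G(\sigma)$ is $(\nu,e)$-regular with $\nu=\lceil C_0/(\sigma\sqrt{\log n})\rceil$.*

Let $e_n$ be the error probability of the rule that uses only steps (b) and (c). By Theorem 2, step (a) returns a null with probability at most $\eta$. Hence

$$
O_1\le\mathrm{FPR}(\text{Procedure 3})\le\eta+\min\{e_n,\ P(\hat{\mathcal S}^\eta=\emptyset)\}.\tag{6.4}
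$$

Let $\mathcal E$ be the event that $|N_D/m_D-1|\le\eta/2$ for every block $D$. By Chebyshev's inequality,

$$
P(\mathcal E^c)\le\sum_D\frac4{\eta^2m_D}\le\frac{16}{\eta^2\log n}=o(\eta).
$$

Put $\omega=\sqrt{\log\log n}$. Passing to subsequences, we may assume that either $w_n\le\omega$ for all $n$ or $w_n\ge\omega$ for all $n$.

**Step 1: Case I, with $w>-\infty$ and $w_n\le\omega$.** Let $x=z(n)+y/\ell$, so that

$$
(x-\mu_n)/\sigma=z(n^{1-\beta})+(y-w_n)/(\sigma\ell).
$$

Mills' ratio and the expansion of $z$ give, uniformly in $|y|\le2\log\log n$,

$$
n\bar\Phi(x)\sim e^{-y},\qquad n\epsilon\{1-F_1(x)\}\sim e^{\kappa(w_n-y)},\qquad\frac{\epsilon f_1(x)}{f_0(x)}\sim\kappa e^{\kappa w_n+(1-\kappa)y}.\tag{6.5}
$$

Let $Y_0$ and $Y_1$ be the largest null and the largest signal on the $y$ scale. For finite $w$, (6.5) yields

$$
P(Y_0\le y_0,\ Y_1\le y_1)\to\exp\{-e^{-y_0}-e^{\kappa(w-y_1)}\}.
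$$

The limit is a product of continuous laws. Substituting $t=e^{-y_0}$ gives $P(Y_0>Y_1)\to\Psi(w)$. For $w=\infty$, (6.5) gives instead

$$
P(Y_0>Y_1)\le P(Y_0>w_n/2)+P(Y_1\le w_n/2)=O(e^{-w_n/2}).\tag{6.6}
$$

Neither calculation uses the sign of $\mu_n$.

If $\sigma\ge1$, the likelihood ratio is non-decreasing on $[0,\infty)$. If $\sigma<1$, it increases up to

$$
\frac{\mu_n}{1-\sigma^2}\sim\frac{1-\sigma^2\kappa}{1-\sigma^2}\,\ell,
$$

which exceeds $(1+c)\ell$ for some $c>0$. All blocks lie between $x=0$ and the point with $y=-\log\log n+o(1)$. By (6.5), every block therefore has

$$
m_D/a_D\le1+O\{e^{\kappa\omega}(\log n)^{\kappa-1}\}=1+o(\eta).
$$

So for large $n$, step (b) is not used on $\mathcal E$, and $e_n\to\Psi(w)$. By (6.4), this settles the case $w=\infty$.

For finite $w$ it remains to show that the oracle selects the largest observation with probability tending to one. That observation equals $z(n)+O_P(1/\ell)$. If $\sigma\le1$, the likelihood ratio increases on all of $(-\infty,(1+c)\ell]$, and the claim follows.

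If $\sigma>1$, the likelihood ratio increases in $|x+\mu_n/(\sigma^2-1)|$. Since $\mu_n\ge0$, the left tail of $F$ is no heavier than the right, so $-\min_iX_i\le z(n)+O_P(1/\ell)$. Moreover, finite $w$ and $\mu_n\ge0$ force the leading coefficient in (3.1) to be non-negative, and then (3.1) gives $\ell\mu_n\to\infty$. The claim follows again. Thus $O_1\to\Psi(w)$, and (6.4) completes this step.

**Step 2: Case II, with $w>-\infty$ and $w_n\le\omega$.** Let $x^*=\mu_n/(1-\sigma^2)=\kappa\ell+o(1)$. Completing the square gives

$$
\frac{\epsilon f_1(x)}{f_0(x)}=\exp\Big\{\kappa w_n+o(1)-\frac{1-\sigma^2}{2\sigma^2}(x-x^*)^2\Big\},
$$

where the $o(1)$ does not depend on $x$. Hence $O_1\ge\inf T\sim\Psi(w_n)$.

The blocks extend up to $\ell-o(1)$, and those near $\kappa\ell$ have width $O(1/\ell)$. Some block therefore lies within $o(1)$ of $x^*$, and it has $m_D/a_D\sim1/\Psi(w_n)$.

For large $n$, on $\mathcal E$, step (b) is thus used and chooses a block with $a_D/m_D\le\{1+o(1)\}\Psi(w_n)$. Given the block labels, the selected case is null with probability $(1-\epsilon)a_D/m_D$. Consequently

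$$
O_1\le e_n\le\{1+o(1)\}\Psi(w_n)+o(\eta).\tag{6.7}
$$

With (6.4), this completes the step.

**Step 3: $w_n\ge\omega$.** At $w_n=\omega$, both (6.6) and (6.7) are $o(\eta)$. The probability that the largest observation is null is non-increasing in $\mu_n$. Using this fact in Case I and Lemma 2(ii) in Case II, we get $O_1=o(\eta)$ for all $w_n\ge\omega$. Theorem 2, Theorem 1(ii) and Lemma 3 then give

$$
P(\hat{\mathcal S}^\eta=\emptyset)=O(O_1/\eta)\to0,
$$

and (6.4) applies.

**Step 4: $w=-\infty$.** By Lemma 2(ii) and Steps 1 and 2, $\liminf O_1\ge\Psi(w')$ for every finite $w'$. Hence $O_1\to1$, and so does the FPR.

The last assertion of the theorem follows from Theorem 3 by taking subsequences. □

### 6.5. Proof of Theorem 5

Part (i) follows from Theorem 1 and Lemma 3. For Part (ii) we choose the components at random so that few are sampled twice. This is in the spirit of birthday arguments in distribution testing (e.g., Paninski, 2008).

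Let $M_0$ be a large absolute constant. If $M\le M_0$, any model with $\epsilon=1/(4n)$ will do, provided $C\ge M_0$. Assume then that $M>M_0$. Since $M\le n/\sqrt{\log n}$, $n$ is also large.

Let $b>0$ solve $n\phi(b)=b$. Then $b\le\sqrt{2\log n}$ and $b^2\sim2\log n$. Put $L=\lceil\log M\rceil$. For $M_0$ large enough,

$$
L+1\le b^2,\qquad4L\le n/2,\qquad\sigma b\le\sqrt2/M\le1,\qquad8L\,\bar\Phi(M/\sqrt2)\le1/8 .
$$

For each *level* $j=1,\dots,L$, draw $d_j=2^{j+7}$ independent centers uniformly from

$$
H_j=[\,b-(j+1)/b,\ b-j/b\,].
$$

Give each center $\mu$ a signal component $N(\mu,\sigma^2)$ of weight $4/(nd_j)$ in $F$. The resulting model lies in $\mathcal G(\sigma)$ and has $\epsilon=4L/n$.

**The oracle.** Fix the centers. If $x$ is within $\sigma$ of a level-$j$ center, then $x\ge b-(j+2)/b$, and

$$
n\phi(x)\le be^{j+2},\qquad n\epsilon f_1(x)\ge\frac{4\phi(1)}{d_j\sigma}.
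$$

Thus $T(x)\le C_1(2e)^j/M$ for an absolute constant $C_1$.

A signal falls within $\sigma$ of its center with probability above $1/2$. So the first $j$ levels produce no such signal with probability at most $e^{-2j}$. For every choice of centers, it follows that

$$
O_1\le\frac{C_1}M\sum_{j\ge1}(2e)^je^{-2(j-1)}+e^{-2L}\le\frac CM .
$$

**An arbitrary procedure.** All expectations now also average over the centers. Call a signal *lone* if no other observation comes from its component.

The expected number of signals that are not lone is at most $\sum_jd_j(4/d_j)^2\le1/8$. All centers lie in $[0,b-1/b]$, so the expected number of signals outside $[-b,b]$ is at most $8L\bar\Phi\{1/(\sigma b)\}\le1/8$.

Let $\delta_i(x)$ be the probability that $i$ is selected when $X_i$ is replaced by $x$. Given the component labels, a lone signal of level $j$ is independent of all other observations, because they do not involve its center. Its density $g_j$ is the convolution of $b\,1_{H_j}$ with the $N(0,\sigma^2)$ density. The $H_j$ have disjoint interiors, so $\sum_jg_j\le b$. Therefore

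$$
P(i\in\mathcal S,\ i\text{ is a lone signal},\ |X_i|\le b)\le\frac4n\sum_j\int_{-b}^bg_j\delta_i\le\frac{4b}n\int_{-b}^b\delta_i .
$$

On the other hand,

$$
P(i\in\mathcal S,\ \theta_i=0)=(1-\epsilon)\int\phi\,\delta_i\ge\frac b{2n}\int_{-b}^b\delta_i .
$$

Summing over $i$ shows that $\mathrm{ETP}\le8\,\mathrm{EFP}+1/4$ on average over the centers. It therefore holds for some fixed choice of centers, which proves Part (ii). □

## 7. Supplement: Proofs of the Lemmas

### 7.1. Proof of Lemma 1

Order the cells by increasing $\lambda_I$, breaking ties in a fixed way. Let $r_I$ be the positive part of $k$ minus the number of observations in cells preceding $I$. For $\tau>0$, define

$$
\psi_I=\min\Big(1,\frac{r_I}{N_I+1}\Big),\qquad U=\Big(k-\sum_{\lambda_I<\tau}N_I\Big)_+,\qquad Y=\sum_{\lambda_I<\tau}a_I\psi_I+\tau U .
$$

Take $\min(N_I,r_I)$ observations from each cell with $\lambda_I<\tau$. This gives $k-U$ observations. Those from a non-empty cell $I$ have total score $a_I\min(1,r_I/N_I)\le2a_I\psi_I$. For any sample size, therefore,

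$$
\sum_{l\le k}\min(W_{(l)},\tau)\le2Y.\tag{7.1}
$$

Adding an observation cannot increase $\psi_I$. By the usual leave-one-out identity,

$$
E_n\min(N_I,r_I)=\sum_{i=1}^nE_n\big[1\{X_i\in I\}\min(1,r_I/N_I)\big]=m_IE_{n-1}\psi_I\ge m_IE_n\psi_I .
$$

Multiplying by $\lambda_I$ and summing gives

$$
E_nY\le E_n\Big\{\sum_{\lambda_I<\tau}\lambda_I\min(N_I,r_I)+\tau U\Big\}=E_n\sum_{l\le k}\min(L_{(l)},\tau)\le Q .
$$

Letting $\tau\to\infty$ in (7.1) proves (i).

For (ii), take $\tau=1/10$. The variable $Y$ depends only on the observations in cells with $\lambda_I<\tau$. These cells have total $F_0$-probability at most $\tau\sum_Im_I/n=\tau$. An observation thus avoids them with probability at least $(1-\epsilon)(1-\tau)\ge0.45$.

Restricting to the event that the last $s$ observations all avoid them, we get $E_nY\ge(0.45)^sE_{n-s}Y$. Now (ii) follows from (7.1). □

### 7.2. Proof of Lemma 2

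**Part (i).** Let $V_i$ be the randomized $p$-value of the likelihood ratio at $X_i$. It is uniform under $F_0$. By the Neyman–Pearson lemma, it has distribution function $B$ under $F_1$. This function is continuous because $F_1\ll F_0$, so ties have probability zero. The case with the smallest $V_i$ has the smallest Lfdr, and the stated integral is the probability that this case is null.

**Part (ii).** By (i), it suffices to show that $B(a)$ is non-decreasing in $\mu\ge0$. Let $\mu'>\mu$.

If $\sigma<1$, the optimal rejection region for $\mu$ is an interval with a non-negative center. Shift it right by $\mu'-\mu$. The shifted region has the same power against $\mu'$, and its level is no larger.

If $\sigma\ge1$, the optimal region is a right half-line or the complement of an interval with a non-positive center. Its power against $\mu'$ is at least its power against $\mu$. □

### 7.3. Proof of Lemma 3

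For some $c>0$ and all $x\ge0$,

$$
\phi(x)\ge c\,\bar\Phi(x)\sqrt{\log\{1/\bar\Phi(x)\}},
$$

because the ratio of the two sides is continuous and positive and has a positive limit.

Consider a cell with outer endpoint $\pm x$, $x\ge0$, and put $t=n\bar\Phi(x)\le n/2$. Its null mass is at most $\frac12\log(1+2t)\le\log(1+t)$. On the cell, $n\phi\ge ct\sqrt{\log(n/t)}$. Each of its pieces therefore has width at most

$$
\frac{\log(1+t)}{c\,\nu\,t\sqrt{\log(n/t)}}\le\frac{C_0}{\nu\sqrt{\log n}}\le\sigma .
$$

The first inequality follows by treating $t\le\sqrt n$ and $t>\sqrt n$ separately.

Let $u=\log(f/f_0)$. Every component has scale at least $\sigma$, so $e^{x^2/(2\sigma^2)}f(x)/f_0(x)$ is a mixture of log-convex functions. Hence $u(x)+x^2/(2\sigma^2)$ is convex.

If $u$ varies by at most 1 on a piece, condition (a) holds with $K=e$. Otherwise, let $x$ maximize $u$ on the closed piece, and choose $y$ in it with $u(x)-u(y)>1$. By symmetry, assume $y<x$. For $z$ in the interior of the right adjacent piece, convexity gives

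$$
\frac{u(z)-u(x)}{z-x}\ge\frac{u(x)-u(y)}{x-y}-\frac{z-y}{2\sigma^2}>\frac1\sigma-\frac1\sigma=0 .
$$

Since $T=(1-\epsilon)e^{-u}$, condition (b) holds. □
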